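\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}

\title{Exact Gaussian behaviour of Log-concave Ensembles on arbitrary sets,
from a logarithmic sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

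\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be an $N\times n$ matrix whose rows $X_i$ are independent copies of
an isotropic log-concave vector, and let $T$ be any set of directions. How many
rows are needed for $\Gamma$ to act on $T$ exactly as a Gaussian matrix does? We
show that $N/\log n\to\infty$ suffices, and that this condition is optimal. If
$T$ has Gaussian width $w(T)=O(\sqrt N)$, then $\min_{y\in T}|\Gamma y|$ differs
from its Gaussian counterpart by $o(\sqrt N)$. The same holds for the maximum
once the coordinates are truncated at a large constant level. In particular,
Gordon's escape theorem holds with constant one for all log-concave ensembles,
and for random signs, with up to $e^{o(N)}$ columns. The proof rests on two
further results. For every norm,
$\E\|N^{-1/2}\sum X_i\|=(1+O(\sqrt{\log n/N}))\,\E\|G\|$, with $G$ standard
Gaussian. And the image $\Gamma T$ is, up to a small $\ell_1$ error, a union of
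$e^{O(N)}$ Euclidean balls whose radii do not depend on the distribution.

\medskip
\noindent AMS Classification: primary 52A23, 60B20, 46B09; secondary 60F05, 60G15

\noindent Keywords: log-concave measures, empirical covariance matrix,
restricted singular values, Gordon's theorem, Gaussian width, universality
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be a sample from an isotropic log-concave distribution on
$\R^n$, and let $\Gamma$ be the matrix with these rows. The empirical variance
of the sample in a direction $y$ is $|\Gamma y|^2/N$. Adamczak, Litvak, Pajor
and Tomczak-Jaegermann \cite{ALPT} answered a question of Kannan, Lov\'asz and
Simonovits by proving that it is close to $1$ in all directions once $N$ is a
large multiple of $n$. They placed this result in a broader picture, in which
the Log-concave Ensemble should behave like the Wishart Ensemble.

For a Gaussian matrix $\Gamma_G$ the dimension is not the relevant parameter.
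Given $T\subset S^{n-1}$, let $w(T)=\E\sup_{y\in T}\la G,y\ra$ be its Gaussian
width. Gordon \cite{Go} proved that
\begin{equation}\label{gordon}
\sqrt{N-1}-w(T)\le \E\min_{y\in T}|\Gamma_Gy|
\le \E\max_{y\in T}|\Gamma_Gy|\le\sqrt N+w(T).
\end{equation}
The constant one in front of $w(T)$ is what locates the phase transitions of
convex signal recovery \cite{CRPW,ALMT}. Typically $w(T)^2$ is much smaller than
$n$. It is of order $k\log(n/k)$ for $k$-sparse vectors, and of order $\sqrt n$
for square matrices of bounded rank. Thus the natural scale for errors is
$\sqrt N$, and one is led to the following.

\smallskip
\noindent{\bf Question:} {\em How large must $N$ be, in terms of $n$, for every
log-concave ensemble to act on every set of width $O(\sqrt N)$ as the Gaussian
ensemble does, up to an error $o(\sqrt N)$?}
\smallskip

Earlier results are of two kinds. Those of the first kind hold for all $N$ and
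$n$, but lose a constant factor. For subgaussian rows, \eqref{gordon} holds with
$Cw(T)$ in place of $w(T)$ \cite{MPT,LMPV}. The small-ball method gives lower
bounds for heavier tails, again up to constants \cite{Tr}. For particular
recovery problems with independent entries, explicit constants can be obtained
from dual certificates \cite{CR}.

Results of the second kind are exact, but need $N$ to be comparable with $n$, or
nearly so. For $T=S^{n-1}$ and log-concave rows, the limits of the extreme
singular values were found in \cite{CT}, and their fluctuations in \cite{BX,CL}.
The work closest to ours is that of Oymak and Tropp \cite{OT}, who proved
universality of $\min_T|\Gamma y|$ for convex sets, and Gordon's lower bound for
general sets, when the entries are independent. Their error is measured against
$\sqrt{N+n}$, and gives no information for, say, $N\le\sqrt n$. Dependent
coordinates were treated in the proportional regime in \cite{ASH} for separable
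convex penalties, in \cite{MS} when the relevant marginals are nearly Gaussian,
and in \cite{KS,WHLFM} in connection with ellipsoid fitting and random features.

We answer the Question: the threshold is $N\asymp\log n$. Write $[a]_M$ for the
vector obtained by clipping each coordinate of $a$ to $[-M,M]$.
Theorem~\ref{main} shows that for $N\ge C(\eps)\log (2n)$, a suitable
$M=M(\eps)$ and every $T\subset B_2^n$ with $w(T)\le\sqrt N/\eps$,
\begin{align*}
\Big|\min_{y\in T}|\Gamma y|-\E\min_{y\in T}|\Gamma_Gy|\Big|&\le\eps\sqrt N,\\
\Big|\max_{y\in T}|[\Gamma y]_M|-\E\max_{y\in T}|\Gamma_Gy|\Big|&\le\eps\sqrt N,
\end{align*}
with probability at least $1-\exp(-c\eps\sqrt N)$. We assume neither convexity
of $T$, nor symmetry of the distribution, nor that the marginals indexed by $T$
are nearly Gaussian. Neither the logarithm nor the truncation can be removed
(Remarks \ref{rem-log} and \ref{rem-trunc}). The theorem extends to independent
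bounded entries, and to our knowledge it is new even for random signs.

Log-concavity enters only through the Poincar\'e inequality, for which we quote
the recent solution of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}.
The constant $C(\eps)$ comes in part from a compactness argument and is not
explicit.

\medskip
Let us describe the method. When $N\asymp n$, one can replace $T$ by a net of
cardinality $e^{O(N)}$, because the discarded part has small width. When
$N\ll n$ this fails: a piece of $T$ of tiny diameter may carry all of its width.
We therefore compute the effect of such pieces instead of discarding them.

The first ingredient is a central limit theorem that holds for all norms at
once (Theorem~\ref{clt}):
\begin{equation}\label{intro-clt}
\Big|\,\E\Big\|\frac1{\sqrt N}\sum_{i\le N}X_i\Big\|-\E\|G\|\,\Big|
\le C\sqrt{\frac{\log(2n)}N}\;\E\|G\|.
\end{equation}
The rate is optimal. For $N=1$ this is the bound of Eldan and Lehec \cite{EL}
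combined with \cite{BKL}. Related convex order comparisons for sums, with
absolute constants, appear in \cite{RH}. Normal approximation with a
polylogarithmic sample size was known for the maximum of the coordinates, see
\cite{FK}. In \eqref{intro-clt} the number of linear forms plays no role.

The second ingredient is a decomposition of $T$ into $e^{O(N)}$ small pieces,
each containing a far smaller piece of almost the same width. Together with
\eqref{intro-clt}, it shows that $\Gamma$ maps every piece onto an almost
perfect solid Euclidean ball (Theorem~\ref{image}). What remains is a problem
about the $e^{O(N)}$ centers, which we solve by exchanging the rows one by one.

\medskip
Section~\ref{prel} collects the tools we quote. Section~\ref{sums} proves
\eqref{intro-clt}, and Section~\ref{images} describes the set $\Gamma T$.
Section~\ref{rsv} contains the main theorem, its proof and its consequences for
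convex cones.

\section{Notation and preliminaries}\label{prel}

The symbol $|\cdot|$ stands for the Euclidean norm of a vector or tensor, and
for the cardinality of a set. For matrices, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_{S_q}$ the Schatten norm. The closed Euclidean ball with center $y$
and radius $r$ is $B(y,r)$. The letters $C,c$ denote positive constants, which
are absolute unless a dependence is stated.

Throughout, $G,G_1,G_2,\dots$ are independent standard Gaussian vectors in
$\R^n$, independent of everything else. For a bounded set $T$ put
$h_T(z)=\sup_{y\in T}\la z,y\ra$ and $w(T)=\E h_T(G)$. The width is invariant
under translations and under $T\mapsto-T$, and
$\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$. We write $\Gamma_X$ for the
$N\times n$ matrix whose rows are independent copies of $X$.

\begin{definition}
For $\rho\ge1$, the class $\cP_n(\rho)$ consists of the random vectors
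$X\in\R^n$ with $\E X=0$ and $\E X\otimes X=\Id$ such that
$\Var F(X)\le\rho^2\,\E|\nabla F(X)|^2$ for all locally Lipschitz $F$.
\end{definition}

The vector $G$ belongs to $\cP_n(1)$. The next result is due to Bizeul, Klartag
and Lehec, building on a criterion of Song and Zhang.

\begin{thm}[{\cite[Theorem 1.1]{BKL}}]\label{kls}
There is an absolute constant $\rho_0$ such that every isotropic log-concave
vector in $\R^n$ belongs to $\cP_n(\rho_0)$.
\end{thm}

The Poincar\'e inequality passes to orthogonal projections and to products. It
implies, for $1$-Lipschitz $F$,
\begin{equation}\label{GM}
\PP(|F(X)-\E F(X)|\ge x)\le Ce^{-cx/\rho},\qquad x\ge0
\end{equation}
(see \cite{Le}). In particular, \eqref{GM} and the variance bound $\rho^2$ apply
to functions of $\Gamma_X$ that are $1$-Lipschitz in the Hilbert--Schmidt norm.

\begin{lemma}\label{bern}
Let $X_i\in\cP_n(\rho)$ be independent, $Z=\sum u_iX_i$, and let $f$ be
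$L$-Lipschitz. Then
$$
\PP(|f(Z)-\E f(Z)|\ge x)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\rho^2L^2|u|^2},
\frac{x}{\rho L\|u\|_\infty}\Big\}\Big).
$$
\end{lemma}

\begin{proof}
Given $X_1,\dots,X_{i-1}$, the $i$-th martingale difference $d_i$ of $f(Z)$ is a
centered $L|u_i|$-Lipschitz function of $X_i$. By \eqref{GM}, the conditional
mean of $e^{\lambda d_i}$ is at most $\exp(C\lambda^2\rho^2L^2u_i^2)$ for
$|\lambda|\le c/(\rho L\|u\|_\infty)$. Multiply these bounds and optimize in
$\lambda$.
\end{proof}

We use three classical facts about Gaussian vectors. First, for $L$-Lipschitz
functions $F_1,\dots,F_m$,
\begin{equation}\label{gmax}
\E\max_{j\le m}\big(F_j(G)-\E F_j(G)\big)\le L\sqrt{2\log m}.
\end{equation}
Second, the upper bound in \eqref{gordon} holds for all $T\subset B_2^n$. The
third is Talagrand's form of the Sudakov inequality
\cite[Proposition 2.4.9]{Ta}.

\begin{lemma}\label{sud}
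There is an absolute constant $C_0\ge1$ with the following property. If
$y_1,\dots,y_m$ are $a$-separated and $\emptyset\ne H_l\subset B(y_l,a/C_0)$,
then
$$w\Big(\bigcup_lH_l\Big)\ge\frac a{C_0}\sqrt{\log m}+\min_lw(H_l).$$
\end{lemma}

Taking singletons, we see that $T$ has an $a$-net of cardinality at most
$\exp(C_0^2w(T)^2/a^2)$. Finally, we need the noncommutative Khintchine
inequality of Lust-Piquard, with the constant from \cite[Section 9.8]{Pi}.

\begin{lemma}\label{nck}
Let $B_i$ be matrices of the same size, $g_i$ independent standard Gaussian
variables and $q\ge2$. Let $B_{\rm row}$ and $B_{\rm col}$ be the block row and
the block column formed by the $B_i$. Then
$$\E\Big\|\sum g_iB_i\Big\|_{S_q}^q\le(C\sqrt q)^q
\big(\|B_{\rm row}\|_{S_q}^q+\|B_{\rm col}\|_{S_q}^q\big).$$
\end{lemma}

\section{Norm of a sum of random vectors}\label{sums}

Let $X\in\cP_n(\rho)$. By \eqref{GM}, the function
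$\Lambda(\xi)=\log\E e^{\la X,\xi\ra}$ is analytic near $0$. The cumulants of
$X$ are the symmetric tensors $\kappa_j=\nabla^j\Lambda(0)$; thus $\kappa_1=0$
and $\kappa_2=\Id$. For $a,b\ge1$, let $\kappa_{a|b}$ be $\kappa_{a+b}$ regarded
as an $n^a\times n^b$ matrix.

Part (i) of the next lemma is a version of Fathi's higher order Stein identities
\cite{Fa}. For log-concave vectors, a bound of type (ii) with $a=1$ is a main
step of \cite{BKL}.

\begin{lemma}\label{cum}
Let $X\in\cP_n(\rho)$.

{\rm(i)} If $\Phi:\R^n\to\R^n$ is smooth, with bounded derivatives of all
orders, then for $k\ge2$
$$
\Big|\E\la X,\Phi(X)\ra-\sum_{j=1}^{k-1}\frac1{j!}
\la\kappa_{j+1},\E\nabla^j\Phi(X)\ra\Big|\le\sqrt n\,\rho^k\sup_x|\nabla^k\Phi(x)|.
$$

{\rm(ii)} For $a,b\ge1$ and $q\ge2$,
$$\|\kappa_{a|b}\|\le a!\,b!\,(2\rho)^{a+b},\qquad
\|\kappa_{a|b}\|_{S_q}\le n^{1/q}(a+b-1)!\,(2\rho)^{a+b}.$$
\end{lemma}

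\begin{proof}
Define the Appell polynomials $A_j$, with values in symmetric tensors, by
$$e^{\la x,\xi\ra-\Lambda(\xi)}=\sum_{j\ge0}\frac1{j!}\la A_j(x),\xi^{\otimes j}\ra.$$
For a symmetric tensor $B$ of order $j$ put $p_B=\la A_j,B\ra/j!$.
Differentiating the generating function in $x$ and taking expectations gives
$\nabla^jp_B=B$ and $\E\nabla^lp_B(X)=0$ for $l\ne j$. Multiplying it by $x$ and
taking expectations gives $\E X\otimes A_j(X)=\kappa_{j+1}$.

If $\E\nabla^lF(X)=0$ for all $0\le l<k$, then $k$ applications of the
Poincar\'e inequality give $\|F\|_2\le\rho^k\|\nabla^kF\|_2$, with norms in
$L_2$ of the law of $X$. Consequently
\begin{equation}\label{appell}
\|p_B\|_2\le\rho^j|B|,\qquad
\Big\|F-\sum_{j<k}p_{\E\nabla^jF}\Big\|_2\le\rho^k\|\nabla^kF\|_2,
\end{equation}
the latter for any smooth $F$ with bounded derivatives. Apply it to each
coordinate of $\Phi$ and integrate against the corresponding coordinate of $X$.
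Summing and using the Cauchy--Schwarz inequality, we get (i).

By \eqref{appell}, the matrix $W_{ab}=\E A_a(X)\otimes A_b(X)/(a!\,b!)$ has norm
at most $\rho^{a+b}$. Multiplying two generating functions, we obtain
$$
\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta)
=\log\Big(1+\sum_{a,b\ge1}\la\xi^{\otimes a},W_{ab}\,\zeta^{\otimes b}\ra\Big).
$$
Compare the terms of bidegree $(a,b)$. The matrix $\kappa_{a|b}/(a!\,b!)$ is
obtained from
$$
\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{\substack{a_1+\dots+a_r=a\\ b_1+\dots+b_r=b}}
W_{a_1b_1}\otimes\dots\otimes W_{a_rb_r}\qquad(a_l,b_l\ge1)
$$
by symmetrizing the row indices and the column indices. Symmetrization is a
contraction. There are at most $2^{a+b}$ terms, each of norm at most
$\rho^{a+b}$, which proves the first bound in (ii). For the second, use
$a!\,b!\le(a+b-1)!$, the bound
$|\kappa_{a+b}|\le\sqrt n\,\|\kappa_{1|a+b-1}\|$, and
$\|B\|_{S_q}\le\|B\|^{1-2/q}|B|^{2/q}$.
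\end{proof}

Fix the integer $\ell=\lceil\log(3n)\rceil\ge2$. We next iterate
Lemma~\ref{nck}, as in \cite{HP}.

\begin{lemma}\label{chaos}
For $1\le m\le\ell$, the $n\times n$ matrix
$Q=\kappa_{m+2}(G_1,\dots,G_m,\cdot,\cdot)$ satisfies
$$(\E\|Q\|^2)^{1/2}\le(m+1)!\,\rho^2\big(C\rho\sqrt{\ell/m}\big)^m.$$
\end{lemma}

\begin{proof}
Apply Lemma~\ref{nck} with $q=2\ell/m\ge2$ to $G_1,\dots,G_m$ in turn. Each step
makes one more index a row index or a column index. We end with $2^m$ matrices
of the form $\kappa_{a|b}$, with $a,b\ge1$ and $a+b=m+2$. Hence
$$(\E\|Q\|_{S_q}^q)^{1/q}\le(C\sqrt q)^m\,2^{m/q}\,n^{1/q}(m+1)!\,(2\rho)^{m+2}.$$
It remains to note that $n^{1/q}\le e^{m/2}$.
\end{proof}

\begin{thm}\label{clt}
Let $X_1,\dots,X_N\in\cP_n(\rho)$ be independent and let $u\in\R^N$. Let
$$f(z)=\sup_{y\in T}\big(\la z,y\ra+b(y)\big),$$
where $T\subset\R^n$ is bounded and $b:T\to\R$ is bounded above. Then
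$$
\Big|\E f\Big(\sum_{i\le N}u_iX_i\Big)-\E f(|u|G)\Big|
\le C\rho^3\,\|u\|_\infty\sqrt{\log(2n)}\;w(T).
$$
\end{thm}

Taking for $T$ the dual unit ball of a norm and using Theorem~\ref{kls}, we
obtain \eqref{intro-clt}.

\begin{remark}
The rate is optimal. Let $X$ have independent centered one-sided exponential
coordinates, let $T=\{e_1,\dots,e_n\}$ and $N=\lceil A\log n\rceil$. By
Cram\'er's theorem, the largest coordinate of $N^{-1}\sum X_i$ converges, as
$n\to\infty$, to the positive root of $x-\log(1+x)=1/A$. This root is
$\sqrt{2/A}\,(1+\frac{\sqrt2}3A^{-1/2}+O(1/A))$, while the Gaussian value is
$\sqrt{2/A}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{clt}]
By scaling we may assume $|u|=1$. Translating $T$ adds a linear function to
$f$, so we may also assume $0\in T$. Put $Z=\sum u_iX_i$, $\alpha=\|u\|_\infty$
and $w=w(T)$. The function $f$ is convex, and its gradient lies almost
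everywhere in the closed convex hull of $T$. In particular $|\nabla f|\le Cw$.

Let $f_s(z)=\E f(z+sG)$. For every $z$ we have $\nabla^2f_s(z)\succeq0$ and
\begin{equation}\label{smooth}
\begin{gathered}
0\le f_s(z)-f(z)\le sw,\qquad
\Delta f_s(z)=\frac1s\,\E\la G,\nabla f(z+sG)\ra\le\frac ws,\\
|\nabla^{k+1}f_s(z)|\le C\sqrt{k!}\;s^{-k}w .
\end{gathered}
\end{equation}
The last bound is Bessel's inequality for the Hermite expansion of
$\nabla f(z+sG)$.

Set $\tau=C_1\rho\alpha\sqrt\ell$, with $C_1$ a large absolute constant, and
$\sigma=2\rho^2\tau$. For $\lambda\in[0,1]$ put
$$s=\sqrt{1+\sigma^2-\lambda^2},\qquad\psi(\lambda)=\E f_s(\lambda Z),\qquad
\cD=\E\Delta f_s(\lambda Z).$$
By \eqref{smooth}, $\psi(1)$ is within $\sigma w$ of $\E f(Z)$, and $\psi(0)$ is
within $\sigma w$ of $\E f(G)$. So it suffices to prove that
$|\psi(1)-\psi(0)|\le C\sigma w$. The heat equation gives
\begin{equation}\label{deriv}
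\psi'(\lambda)=\sum_iu_i\,\E\la X_i,\nabla f_s(\lambda Z)\ra-\lambda\cD.
\end{equation}

Apply Lemma~\ref{cum}(i) with $k=\ell+1$ to the $i$-th term, conditionally on
the other vectors. The terms with $j=1$ add up to $\lambda\cD$ and cancel.
Denote the cumulants of $X_i$ by $\kappa^{(i)}_j$. Using \eqref{smooth},
$(\ell+1)!\le(2\ell)^\ell$ and $\sqrt n\le e^{\ell/2}$ for the remainder, we get
\begin{equation}\label{expansion}
\frac{|\psi'(\lambda)|}\lambda\le\sum_{m=1}^{\ell-1}\frac{\alpha^m}{(m+1)!}
\max_i\big|\la\kappa^{(i)}_{m+2},\E\nabla^{m+2}f_s(\lambda Z)\ra\big|
+\frac{C\rho w}s\Big(\frac\tau s\Big)^\ell.
\end{equation}

We now use convexity. Fix $i$ and $m$, let $Q$ be the matrix of
Lemma~\ref{chaos} for $X_i$, and put
$$H=\nabla^2f_{s/\sqrt2}\Big(\lambda Z+\frac s{\sqrt{2m}}(G_1+\dots+G_m)\Big).$$
One integration by parts in each $G_l$ gives
$$\la\kappa^{(i)}_{m+2},\E\nabla^{m+2}f_s(\lambda Z)\ra
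=\big(\sqrt{2m}/s\big)^m\,\E\tr(HQ).$$
Since $H\succeq0$, we have $|\tr(HQ)|\le\|Q\|\tr H$. Moreover $\E\tr H=\cD$ and
$\tr H\le\sqrt2w/s$, so that $\E(\tr H)^2\le\sqrt2\,\cD w/s$. By the
Cauchy--Schwarz inequality and Lemma~\ref{chaos}, the $m$-th term in
\eqref{expansion} is at most $C\rho^2(\tau/s)^m\sqrt{\cD w/s}$. As
$s\ge\sigma\ge2\tau$ and $\ell\ge2$, it follows that
\begin{equation}\label{key}
\frac{|\psi'(\lambda)|}\lambda\le C\Big(\frac\sigma s\sqrt{\frac{\cD w}s}
+\frac{\sigma^2w}{s^3}\Big).
\end{equation}

First insert the crude bound $\cD\le w/s$. It gives
$|\psi'(\lambda)|\le C\lambda\sigma w/s^2$. Since $\lambda\,d\lambda=-s\,ds$,
$$|\psi(1)-\psi(0)|\le C\sigma w\log\sqrt{1+\sigma^{-2}}\le Cw.$$
This finishes the proof if $\sigma\ge1/2$.

Let $\sigma<1/2$. The last estimate, applied to $f=h_T$, shows that
$\E h_T(Z)\le Cw$. The sum in \eqref{deriv} is at most $\E h_T(Z)$. If
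$s\le3/4$, then $\lambda\ge1/2$, and \eqref{deriv} yields
$$\cD\le Cw(1+\sigma/s^2).$$
For $s>3/4$ the same bound follows from $\cD\le w/s$. Inserting it in
\eqref{key}, we conclude that
$$
|\psi(1)-\psi(0)|\le C\sigma w\int_\sigma^2
\big(s^{-1/2}+\sigma^{1/2}s^{-3/2}+\sigma s^{-2}\big)\,ds\le C\sigma w.\qedhere
$$
\end{proof}

\section{Image of a set under a random matrix}\label{images}

For $y\in T$ write $w(y,r)=w(T\cap B(y,r))$. The following lemma is a regularity
lemma for Gaussian processes. Replacing a set by finitely many centers and the
widths of their cells is an idea of De, Nadimpalli, O'Donnell and Servedio
\cite{DNOS}. Here we need a second scale, which may be taken arbitrarily smaller
than the first.

\begin{lemma}\label{reg}
Let $\eta\in(0,1)$, $K\ge1$ and $J=\lceil K/\eta\rceil$. Let $R_1=2$ and let
$a_1,R_2,\dots,a_J,R_{J+1}$ be positive numbers with $a_j\le\eta R_j/(2K)$ and
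$R_{j+1}\le a_j/C_0$. If $T\subset B_2^n$ and $w(T)\le K\sqrt N$, then there are
disjoint sets $S_1,\dots,S_J\subset T$ such that

{\rm(i)} the balls $B(t,a_j)$, $t\in S_j$, $j\le J$, cover $T$;

{\rm(ii)} $|S_j|\le\exp(C\eta^2N/a_j^2)$;

{\rm(iii)} $w(t,a_j)\le w(t,R_{j+1})+\eta\sqrt N$ for $t\in S_j$.
\end{lemma}

\begin{proof}
For $y\in T$, the numbers $w(y,R_j)$ decrease and lie in $[0,K\sqrt N]$. Hence
\begin{equation}\label{stable}
w(y,R_j)-w(y,R_{j+1})\le\eta\sqrt N
\end{equation}
for some $j\le J$. Let $T_j$ be the set of points for which $j$ is the first
such index, and let $S_j$ be a maximal $a_j$-separated subset of $T_j$. Then (i)
and (iii) hold.

Cover $T$ by $\exp(CK^2N/R_j^2)$ sets of diameter at most $R_j/2$. Let
$y_1,\dots,y_m$ be the points of $S_j$ in one of them, numbered so that
$w(y_1,R_{j+1})$ is the smallest of the numbers $w(y_l,R_{j+1})$. All the sets
$T\cap B(y_l,R_{j+1})$ lie in $B(y_1,R_j)$. By Lemma~\ref{sud},
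$$w(y_1,R_j)\ge\frac{a_j}{C_0}\sqrt{\log m}+w(y_1,R_{j+1}).$$
So \eqref{stable} gives $\log m\le C_0^2\eta^2N/a_j^2$. Since
$K/R_j\le\eta/a_j$, (ii) follows.
\end{proof}

\begin{thm}\label{image}
For $\eps\in(0,1)$ and $K,\rho\ge1$ there is $C=C(\eps,K,\rho)$ with the
following property. Let $N\ge C\log(2n)$, and let $T\subset B_2^n$ be compact
with $w(T)\le K\sqrt N$. Then there are a set $S\subset T$ with $|S|\le e^{CN}$
and numbers $r(t)\in[0,w(T)]$, $t\in S$, such that for every $X\in\cP_n(\rho)$,
with probability at least $1-e^{-N}$, the sets
$$\Gamma_XT\qquad\text{and}\qquad\bigcup_{t\in S}\big(\Gamma_Xt+r(t)B_2^N\big)$$
are at Hausdorff distance at most $\eps N$ in the $\ell_1^N$ norm.
\end{thm}

\begin{remark}
For a fixed unit vector $y$, the norm $\|\Gamma_Xy\|_1$ is of order $N$, so the
error is relatively small. The statement concerns the set $\Gamma_XT$ itself and
not only its convex hull. The set $S$ and the radii are the same for all
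$X\in\cP_n(\rho)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{image}]
Extend the sample to $X_1,\dots,X_{2N}$ and write $Z_u=\sum_{i\le2N}u_iX_i$. Put
$$Q=N^{-1/2}B_\infty^{2N},\qquad\theta=1+\lceil2K/\eps\rceil.$$
Let $\eta>0$ be a small number, to be fixed in terms of $\eps$ and $K$, with
$1/\eta$ an integer. The grid $U=\theta Q\cap\eta N^{-1/2}\mathbb Z^{2N}$
contains the vertices of $Q$, and $|U|\le e^{DN}$ with $D=2\log(3\theta/\eta)$.

\smallskip
\noindent{\em Choice of the scales.} By Lemma~\ref{bern}, for each $D'>0$ the
following holds once $L$ is small in terms of $D',\eta,\theta,\rho$. For all
$L$-Lipschitz $f$ and all $u\in\theta Q$,
\begin{equation}\label{dev}
\PP\big(|f(Z_u)-\E f(Z_u)|\ge\eta\sqrt N\big)\le2e^{-D'N}.
\end{equation}
Choose the numbers in Lemma~\ref{reg} successively. Take $a_j$ so small that
\eqref{dev} holds with $L=a_j$ and $D'=D+2$. Then take $R_{j+1}$ so small that
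it holds with $L=R_{j+1}$ and $D'=D+2+C\eta^2/a_j^2$, where $C$ is the constant
in Lemma~\ref{reg}(ii). These numbers depend only on $\eps,K,\rho$.

Let $S=\bigcup_jS_j$. For $t\in S_j$ put
$$A_t=(T\cap B(t,a_j))-t,\qquad A'_t=(T\cap B(t,R_{j+1}))-t,\qquad r(t)=w(A_t).$$

\smallskip
\noindent{\em Support functions.} We claim that with probability at least
$1-e^{-N}$, for all $t\in S$ and all $u\in\theta Q$,
\begin{equation}\label{support}
r(t)|u|-\eta_1\sqrt N\le h_{A'_t}(Z_u)\le h_{A_t}(Z_u)\le r(t)|u|+\eta_1\sqrt N,
\end{equation}
where $\eta_1=C\theta\eta$ with an absolute constant $C$.

Fix $j$ and $u\in U$; note that $|u|\le\sqrt2\,\theta$. We take $N/\log(2n)$ so
large that the error in Theorem~\ref{clt}, for this $u$ and for any subset of
$T-T$, is at most $\eta\sqrt N$.

For the upper bound consider the single convex function
$$f(z)=\max_{t\in S_j}\big(h_{A_t}(z)-r(t)|u|\big).$$
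It is $a_j$-Lipschitz, and has the form required in Theorem~\ref{clt} with an
index set contained in $T-T$. By \eqref{gmax} and Lemma~\ref{reg}(ii),
$$\E f(|u|G)\le|u|\,a_j\sqrt{2\log|S_j|}\le C\theta\eta\sqrt N.$$
Theorem~\ref{clt} and \eqref{dev} give $f(Z_u)\le C\theta\eta\sqrt N$ outside an
event of probability $2e^{-(D+2)N}$.

For the lower bound fix also $t\in S_j$. By Theorem~\ref{clt} and
Lemma~\ref{reg}(iii), $\E h_{A'_t}(Z_u)\ge r(t)|u|-C\theta\eta\sqrt N$. The
function $h_{A'_t}$ is $R_{j+1}$-Lipschitz, and the choice of $R_{j+1}$ allows a
union bound over $t\in S_j$ in \eqref{dev}.

Summing over $j$ and $u$, we obtain \eqref{support} on $U$ outside an event of
probability $4Je^{-2N}\le e^{-N}$. Applying it to the vertices of $Q$ and using
convexity, we get $h_{A_t}(Z_e)\le C\theta\sqrt N$ for all $e\in Q$. Every
$u\in\theta Q$ can be written as $u_0+\eta e$ with $u_0\in U$ and $e\in Q$. By
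subadditivity, \eqref{support} extends to $\theta Q$, with a larger absolute
constant in $\eta_1$. This proves the claim.

\smallskip
\noindent{\em The two inclusions.} Assume \eqref{support}, and write
$\Gamma=\Gamma_X$. Every $y\in T$ is of the form $t+x$ with $t\in S$ and
$x\in A_t$. By duality,
$$\min_{|v|\le r(t)}\|\Gamma x-v\|_1
=\max_{\|u\|_\infty\le1}\big(\la u,\Gamma x\ra-r(t)|u|\big)\le\eta_1N.$$

Conversely, fix $t\in S$, put $r=r(t)$, and let $v=ru^0$ with $u^0\in B_2^N$.
Obtain $u$ from $u^0$ by replacing by zero all coordinates of modulus greater
than $(\theta-1)/\sqrt N$. Then
$$\|v-ru\|_1\le r\sqrt N/(\theta-1)\le\eps N/2.$$
Complete $u$ to a unit vector $\tilde u\in\R^{2N}$ by adding $N$ equal
coordinates. It is this step that lets us reach the interior of the ball. Let
$x\in A'_t$ maximize $\la Z_{\tilde u},x\ra$.

Take $u'\in N^{-1/2}B_\infty^N$, extended by zeros, and $\lambda=\eps/(2K)$.
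Both $\tilde u$ and $\tilde u+\lambda u'$ lie in $\theta Q$, so \eqref{support}
gives $\la Z_{\tilde u},x\ra\ge r-\eta_1\sqrt N$ and
$$
\la Z_{\tilde u+\lambda u'},x\ra\le r|\tilde u+\lambda u'|+\eta_1\sqrt N
\le r\big(1+\lambda\la u,u'\ra+\lambda^2/2\big)+\eta_1\sqrt N.
$$
Subtracting, we get
$\la u',\Gamma x-ru\ra\le(K\lambda/2+2\eta_1/\lambda)\sqrt N$. Now fix $\eta$ so
that $\eta_1\le\eps\lambda/8$. Taking the supremum over $u'$ gives
$\|\Gamma x-ru\|_1\le\eps N/2$. Thus $t+x\in T$ and
$\|\Gamma(t+x)-(\Gamma t+v)\|_1\le\eps N$.
\end{proof}

\section{Restricted singular values}\label{rsv}

We can now answer the Question. We state the result first, then prove it for
sets of cardinality $e^{O(N)}$, and finally combine this case with
Theorem~\ref{image}.

\subsection{Comparison with the Gaussian ensemble}

\begin{thm}\label{main}
Let $\eps\in(0,1)$ and $K,\rho\ge1$. There is $M_0=M_0(\eps,K,\rho)$, and for
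each $M\ge M_0$ a constant $C=C(\eps,K,\rho,M)$, with the following property.
Let $N\ge C\log(2n)$ and $X\in\cP_n(\rho)$, and let $T\subset B_2^n$ be compact
with $w(T)\le K\sqrt N$. Then, with probability at least
$1-\exp(-c\eps\sqrt N/\rho)$,
\begin{align*}
\Big|\min_{y\in T}|\Gamma_Xy|-\E\min_{y\in T}|\Gamma_Gy|\Big|&\le\eps\sqrt N,\\
\Big|\min_{y\in T}|[\Gamma_Xy]_M|-\E\min_{y\in T}|\Gamma_Gy|\Big|&\le\eps\sqrt N,\\
\Big|\max_{y\in T}|[\Gamma_Xy]_M|-\E\max_{y\in T}|\Gamma_Gy|\Big|&\le\eps\sqrt N.
\end{align*}
In particular this holds for every isotropic log-concave $X$, with $\rho$ an
absolute constant.
\end{thm}

Combining the theorem with \eqref{gordon}, we obtain Gordon's inequalities with
constant one.

\begin{cor}\label{cor-gordon}
For $\eps\in(0,1)$ there are $M$ and $C$, depending only on $\eps$, such that
the following holds. Let $X$ be isotropic and log-concave, $T\subset S^{n-1}$,
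and $N\ge\max\{w(T)^2,C\log(2n)\}$. With probability at least
$1-e^{-c\eps\sqrt N}$, for all $y\in T$,
$$
1-\frac{w(T)}{\sqrt N}-\eps\le
\Big(\frac1N\sum_{i\le N}\min\{\la X_i,y\ra^2,M^2\}\Big)^{1/2}
\le1+\frac{w(T)}{\sqrt N}+\eps.
$$
In particular $|\Gamma_Xy|\ge(1-\eps)\sqrt N-w(T)$ on $T$.
\end{cor}

\begin{remark}\label{rem-log}
An error $o(\sqrt N)$ requires $N/\log n\to\infty$, even in
Corollary~\ref{cor-gordon}. Let $X$ have independent symmetric exponential
coordinates, $T=\{e_1,\dots,e_n\}$ and $N=\lceil A\log n\rceil$. The square of a
coordinate has variance $5$. By Cram\'er's theorem,
$N^{-1/2}\min_j|\Gamma_Xe_j|$ converges as $n\to\infty$ to a limit of the form
$1-(\sqrt{5/2}+o(1))A^{-1/2}$, where $o(1)$ refers to $A\to\infty$. For every
large $A$ this is strictly below Gordon's bound $1-\sqrt{2/A}$.
\end{remark}

\begin{remark}\label{rem-trunc}
The maximum is not universal without truncation, as was observed in \cite{OT}.
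Let $X$ be uniform on the isotropic cube, $T=n^{-1/2}\{-1,1\}^n$ and
$N=\lceil\beta n\rceil$. The first row alone gives
$\max_T|\Gamma_Xy|\ge(\sqrt3/2-o(1))\sqrt n$. The Gaussian value is at most
$(\sqrt{2/\pi}+\sqrt\beta+o(1))\sqrt n$, which is smaller if $\beta$ is small.
\end{remark}

\subsection{Sets of exponential cardinality}

For $M\in(0,\infty]$ and compact $S\subset B_2^n$, put
$$
\lo_M(X,S)=\frac1{\sqrt N}\,\E\min_{t\in S}|[\Gamma_Xt]_M|,\qquad
\hi_M(X,S)=\frac1{\sqrt N}\,\E\max_{t\in S}|[\Gamma_Xt]_M|,
$$
where $M=\infty$ means no truncation. A statement about $\mu_M$ refers to both
quantities. The extrema above are $1$-Lipschitz functions of $\Gamma_X$. Hence,
after division by $\sqrt N$, their variances are at most $\rho^2/N$.

\begin{lemma}\label{trunc}
For $X\in\cP_n(\rho)$ we have $0\le\lo_\infty(X,S)-\lo_M(X,S)\le C\rho^2/M$.
\end{lemma}

\begin{proof}
Truncate the terms of $\sum_i\la X_i,t\ra^2$ one at a time. Let $H(t)$ be the
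sum of all terms but the $i$-th, let $t_0$ minimize $H$, and put
$\phi(t)=\la X_i,t\ra^2$. Then
$$\min\big(H+\min\{\phi,M^2\}\big)=\min\big\{\min(H+\phi),\,H(t_0)+M^2\big\}.$$
So the $i$-th truncation lowers the minimum by at most $(\phi(t_0)-M^2)_+$. As
$t_0$ is independent of $X_i$, this has mean at most $C\rho^4/M^2$. Sum over $i$
and use $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$.
\end{proof}

For a subspace $F\subset\R^n$ define
$$X^F=P_FX+P_{F^\perp}G.$$
This vector belongs to $\cP_n(\rho)$ whenever $X$ does. Surrogates of this kind
were used in \cite{WHLFM} for random feature models.

\begin{lemma}\label{hybrid}
Let $X\in\cP_n(\rho)$, $\dim F\le d$, $\eta>0$ and $w(S)\le K\sqrt N$ with
$K\ge1$. If $N\ge N_0(d,\rho,K,\eta)$, then for all $M\in(0,\infty]$
$$|\mu_M(X^F,S)-\mu_\infty(G,S)|\le C\rho^2K^2/M+\eta.$$
\end{lemma}

\begin{proof}
We may write $\Gamma_{X^F}=\Gamma_XP_F+\Gamma_GP_{F^\perp}$. The restriction of
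$\Gamma_X$ to $F$ has a polar decomposition $V\Sigma^{1/2}$, where
$V:F\to\R^N$ is an isometry and $\Sigma/N$ is the empirical covariance on $F$.
We have
$$\E\|(\Sigma/N)^{1/2}-\Id\|\le\E\|\Sigma/N-\Id\|\le Cd\rho^2/\sqrt N.$$
So replacing $\Sigma^{1/2}$ by $\sqrt N\Id$ changes $\mu_\infty$ by at most this
amount. By rotation invariance of $\Gamma_G$, the law of the process
$t\mapsto|\sqrt N\,VP_Ft+\Gamma_GP_{F^\perp}t|$ does not depend on $V$. The same
argument applies to $X=G$, and the case $M=\infty$ follows. Lemma~\ref{trunc}
then settles the minimum for all $M$.

For the maximum we show that a maximizing image is spread out. Let $t^*$
maximize $|\Gamma_{X^F}t|$ and put $a=\Gamma_{X^F}t^*$. By the case $M=\infty$,
\eqref{gordon} and the variance bound, $\E|a|^2\le CK^2N$. Apply Chebyshev's
inequality to the finitely many empirical moments of orders $2$ and $4$ of
$P_FX$. It shows that, outside an event $\Omega$ whose probability tends to $0$
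as $N\to\infty$, uniformly for fixed $d$ and $\rho$, the restriction of
$\Gamma_X$ to $F$ is injective and
$$\|p\|_4\le C\rho N^{-1/4}|p|\qquad\text{for all }p\in VF.$$

Let $O$ be a uniformly random orthogonal map of $\R^N$ fixing $VF$ pointwise.
Then $O\Gamma_{X^F}$ has the same law as $\Gamma_{X^F}$. Write $a=p+q$ with
$p\in VF$ and $q\perp VF$. The vector $Oq$ is uniform on a sphere in a subspace
of dimension at least $N/2$, so $\E_O\|Oq\|_4^4\le C|q|^4/N$. Hence, outside
$\Omega$,
$$
\E_O\big(|a|-|[Oa]_M|\big)\le\frac{\E_O\|Oa\|_4^2}M\le\frac{C\rho^2|a|^2}{M\sqrt N}.
$$
Taking expectations, we obtain
$$0\le\hi_\infty(X^F,S)-\hi_M(X^F,S)\le C\rho^2K^2/M+CK\,\PP(\Omega)^{1/2}.\qedhere$$
\end{proof}

Next we show that on each of polynomially many sets, $X$ has nearly the
cumulants of some $X^F$. The proof is an energy increment argument, as in the
weak regularity lemma of Frieze and Kannan.

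\begin{lemma}\label{cover}
Let $X\in\cP_n(\rho)$, $k\ge3$ and $\delta>0$. There are $d=d(k,\delta,\rho)$, a
family $\mathcal F$ of at most $(2n)^d$ subspaces of dimension at most $d$, and
sets $D_F$, $F\in\mathcal F$, covering $B_2^n$, with the following property. For
$y_1,\dots,y_j\in D_F$ and $j\le k$, the joint cumulants of
$(\la X,y_l\ra)_{l\le j}$ and $(\la X^F,y_l\ra)_{l\le j}$ differ by at most
$k\delta$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the symmetric set of all vectors
$\kappa_j(\cdot,z_2,\dots,z_j)$ with $3\le j\le k$ and $z_l\in B_2^n$. By
Lemma~\ref{cum}(ii), $\mathcal K\subset RB_2^n$ with $R=R(k,\rho)$. Regard
$\kappa_j(G,\cdot,\dots,\cdot)$ as an $n\times n^{j-2}$ matrix. Lemma~\ref{nck}
with $q=2\ell$ and Lemma~\ref{cum}(ii) give
$$w(\mathcal K)\le\sum_{j=3}^k\E\|\kappa_j(G,\cdot,\dots,\cdot)\|
\le C(k,\rho)\sqrt{\log(2n)}.$$
By Sudakov's inequality, $\mathcal K$ has a $\delta/2$-net
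$\mathcal V\subset\mathcal K$ of cardinality at most $(2n)^{C(k,\delta,\rho)}$.
Let $\mathcal F$ consist of the spans of at most $4R^2/\delta^2$ elements of
$\mathcal V$, and put
$$D_F=\{y\in B_2^n:\ h_{\mathcal K}(P_{F^\perp}y)\le\delta\}.$$

Given $y\in B_2^n$, start with $F=\{0\}$. If $y\notin D_F$, then
$\la P_{F^\perp}y,v\ra>\delta/2$ for some $v\in\mathcal V$. Adding $v$ to $F$
increases $|P_Fy|^2$ by at least $\delta^2/(4R^2)$. So the process stops within
$4R^2/\delta^2$ steps, and the sets $D_F$ cover the ball.

The cumulants of orders $1$ and $2$ agree. For $j\ge3$ we have to compare
$\kappa_j(y_1,\dots,y_j)$ with $\kappa_j(P_Fy_1,\dots,P_Fy_j)$. Changing one
argument at a time costs at most $\delta$ per step.
\end{proof}

\begin{prop}\label{finite}
Let $K,\rho,D\ge1$, $M\in(0,\infty)$ and $\eta>0$. Let $X\in\cP_n(\rho)$ and
$N\ge C(K,\rho,D,M,\eta)\log(2n)$. If $S\subset B_2^n$ satisfies $|S|\le e^{DN}$
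and $w(S)\le K\sqrt N$, then
$$|\mu_M(X,S)-\mu_\infty(G,S)|\le C\rho^2K^2/M+\eta.$$
\end{prop}

\begin{proof}
We exchange the rows in a free energy and approximate the logarithm by
polynomials, following Montanari and Saeed \cite{MS}. Let
$\phi(x)=\pm\min\{x^2,M^2\}$, with the plus sign for the minimum and the minus
sign for the maximum. For $S'\subset S$ put
$$m(Y,S')=\E\min_{t\in S'}\frac1N\sum_{i\le N}\phi(\la Y_i,t\ra).$$
By the variance bound, $|m(Y,S')|$ and $\mu_M(Y,S')^2$ differ by at most
$\rho^2/N$ for $Y\in\cP_n(\rho)$. Fix a small $\gamma\in(0,1)$ and let
$\beta=D/\gamma$. Then $m(Y,S')$ is within $\gamma$ of
\begin{equation}\label{free}
-\frac1{\beta N}\,\E\log\sum_{t\in S'}\exp\Big(-\beta\sum_{i\le N}\phi(\la Y_i,t\ra)\Big).
\end{equation}
Choose a polynomial $P$ that approximates the logarithm within $\gamma$ on
$[e^{-\beta M^2},e^{\beta M^2}]$.

Consider random vectors in $\R^j$, $j\le\deg P$, whose coordinates are centered
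and have the tails \eqref{GM}. Their laws form a weakly compact family, on which
all moments are continuous and determine the law. Therefore, given finitely many
bounded continuous functions, there are $k$ and $\delta$ such that the means of
these functions are as close as we wish for any two such vectors whose cumulants
up to order $k$ differ by at most $k\delta$. We use this for the functions
$\prod_{l\le j}e^{-\beta\phi(x_l)}$, and apply Lemma~\ref{cover} with the
resulting $k$ and $\delta$. These depend only on $\rho,D,M,\gamma$.

Let $S_F=S\cap D_F$, discarding empty sets. For a probability measure $\nu$ on
$S_F$, the $j$-th moment of $I(Y)=\int e^{-\beta\phi(\la Y,t\ra)}\,d\nu(t)$
equals
$$\int\E\prod_{l\le j}e^{-\beta\phi(\la Y,t_l\ra)}\,d\nu(t_1)\cdots d\nu(t_j).$$
So we can arrange that $|\E P(I(X))-\E P(I(X^F))|\le\gamma$ for all such $\nu$,
whence $|\E\log I(X)-\E\log I(X^F)|\le3\gamma$.

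In \eqref{free} with $S'=S_F$, replace the copies of $X$ by copies of $X^F$ one
at a time. At each step take for $\nu$ the Gibbs measure defined by the other
rows. Each step changes \eqref{free} by at most $3\gamma/(\beta N)$, and
therefore
$$|m(X,S_F)-m(X^F,S_F)|\le5\gamma.$$
For small $\gamma$ and large $N$, Lemma~\ref{hybrid} now gives
$$|\mu_M(X,S_F)-\mu_\infty(G,S_F)|\le C\rho^2K^2/M+\eta/2\qquad\text{for all }F.$$

It remains to put the sets $S_F$ together. A single row changes the minimum
defining $m$ by at most $M^2/N$. By the bounded differences inequality,
$$0\le\min_Fm(X,S_F)-m(X,S)\le M^2\sqrt{d\log(2n)/N}.$$
By \eqref{gmax}, $\mu_\infty(G,S)$ is within $\sqrt{2d\log(2n)/N}$ of the
corresponding extremum of $\mu_\infty(G,S_F)$ over $F$. Both errors are as small
as we wish when $N/\log(2n)$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\gamma=c_1\eps$, with $c_1$ a small absolute constant. Put
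$M'=M/(1+K/\gamma)$, and choose $M_0$ so that $M'\ge\rho^2K^2/\gamma$ for
$M\ge M_0$. Below, $O(\gamma)$ involves only absolute constants, and
$N/\log(2n)$ is large in terms of $\eps,K,\rho,M$.

Apply Theorem~\ref{image} with accuracy $\gamma^2/(2M)$. Since
$|[a]_M-[b]_M|^2\le2M\|a-b\|_1$, the extrema of $|[\,\cdot\,]_M|$ over the two
sets in that theorem differ by at most $\gamma\sqrt N$. The exceptional event is
negligible for expectations, because $|[\,\cdot\,]_M|\le M\sqrt N$.

On a single ball the extrema are easy to estimate. For $a\in\R^N$ and
$0\le r\le K\sqrt N$,
\begin{gather}
(|[a]_M|-r)_+\le\min_{|v|\le r}|[a+v]_M|\le(|a|-r)_+,\label{ballmin}\\
|[a]_{M'}|+r-\gamma\sqrt N\le\max_{|v|\le r}|[a+v]_M|\le|[a]_M|+r.\label{ballmax}
\end{gather}
Three of these inequalities hold because truncation is a contraction fixing
$0$. For the lower bound in \eqref{ballmax}, let $b$ have the same signs as $a$,
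with $|b_i|=\max\{\gamma,\min\{|a_i|,M'\}\}$, and take $v=rb/|b|$. Then
$\|v\|_\infty\le KM'/\gamma$, so all coordinates of $[a]_{M'}+v$ lie in
$[-M,M]$. Hence
$$|[a+v]_M|\ge|[a]_{M'}+v|\ge|b+v|-\gamma\sqrt N\ge|[a]_{M'}|+r-\gamma\sqrt N.$$

Split $S$ according to the radii into the nonempty sets among
$$S^{(l)}=\{t\in S:\ l\gamma\le r(t)/\sqrt N<(l+1)\gamma\},\qquad0\le l\le K/\gamma.$$
Their number does not depend on $N$. By the variance bound, we may replace the
normalized extrema over the sets $S^{(l)}$ by their means, with a total error
$O(\gamma)$. By Proposition~\ref{finite} and Lemma~\ref{trunc}, both
$\lo_M(X,S^{(l)})$ and $\lo_\infty(X,S^{(l)})$ equal
$\lo_\infty(G,S^{(l)})+O(\gamma)$. By Proposition~\ref{finite}, both
$\hi_M(X,S^{(l)})$ and $\hi_{M'}(X,S^{(l)})$ equal
$\hi_\infty(G,S^{(l)})+O(\gamma)$. Thus \eqref{ballmin} and \eqref{ballmax} give
\begin{align*}
\lo_M(X,T)&=\min_l\big(\lo_\infty(G,S^{(l)})-l\gamma\big)_++O(\gamma),\\
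\hi_M(X,T)&=\max_l\big(\hi_\infty(G,S^{(l)})+l\gamma\big)+O(\gamma).
\end{align*}

The main terms on the right do not depend on $X\in\cP_n(\rho)$, and $G$ belongs
to this class. Therefore $\mu_M(X,T)=\mu_M(G,T)+O(\gamma)$.
Lemma~\ref{hybrid} with $F=\{0\}$ gives $\mu_M(G,T)=\mu_\infty(G,T)+O(\gamma)$,
and Lemma~\ref{trunc} gives $\lo_\infty(X,T)=\lo_M(X,T)+O(\gamma)$. So the three
inequalities of the theorem hold for the expectations, with $\eps/2$ in place of
$\eps$. The probability estimate follows from \eqref{GM} applied to $\Gamma_X$.
\qed

\subsection{Additional observations}

The Poincar\'e inequality is needed only after a slight Gaussian smoothing. This
brings in discrete distributions, such as random signs.

\begin{cor}\label{signs}
Theorem~\ref{main} and Corollary~\ref{cor-gordon} remain true when $X$ has
independent centered coordinates of variance one, bounded by $b$. The constants
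then depend on $b$ instead of $\rho$, and the probability is at least
$1-e^{-c'\sqrt N}$, with $c'>0$ depending on $\eps,K,b$.
\end{cor}

\begin{proof}
Let $\vartheta=c\eps/K$ and $X'=\sqrt{1-\vartheta^2}\,X+\vartheta G$. Each
coordinate of $X'$ satisfies a Poincar\'e inequality with a constant depending
only on $b$ and $\vartheta$ \cite{BGMZ}. So $X'\in\cP_n(\rho)$ with
$\rho=\rho(b,\vartheta)$, and Theorem~\ref{main} applies to $X'$ with $\eps/2$.
By \eqref{gordon} and Gaussian concentration,
$$\max_{y\in T}\big|\Gamma_{X'}y-\sqrt{1-\vartheta^2}\,\Gamma_Xy\big|
\le\vartheta(K+2)\sqrt N$$
with probability at least $1-e^{-N/2}$. Multiplying a vector by
$\sqrt{1-\vartheta^2}$ changes its norm, truncated or not, by a factor between
$\sqrt{1-\vartheta^2}$ and $1$. The Gaussian values are at most $(K+1)\sqrt N$,
and the result follows.
\end{proof}

For convex cones we obtain a sharp threshold, with a window that is small
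compared with the threshold itself.

\begin{cor}\label{cones}
Let $\eps\in(0,1/2)$, and let $X$ be isotropic log-concave or uniform on
$\{-1,1\}^n$. Let $\mathcal C\ne\{0\}$ be a closed convex cone and
$w=w(\mathcal C\cap S^{n-1})$.

{\rm(i)} If $N\ge\max\{(1+\eps)w^2,C(\eps)\log(2n)\}$, then with probability at
least $1-e^{-c(\eps)\sqrt N}$ we have $|\Gamma_Xy|\ge\frac\eps8\sqrt N|y|$ for
all $y\in\mathcal C$. In particular $\ker\Gamma_X\cap\mathcal C=\{0\}$.

{\rm(ii)} If $w^2\ge C(\eps)\log(2n)$ and $N\le(1-\eps)w^2$, then with
probability at least $1-e^{-c(\eps)w}$ the cone contains a unit vector $y$ with
$|\Gamma_Xy|\le\eps w$.
\end{cor}

\begin{proof}
Part (i) follows from Corollaries \ref{cor-gordon} and \ref{signs}, since
$\sqrt N-w\ge\eps\sqrt N/4$. In (ii), adding rows only increases $|\Gamma_Xy|$,
so we may take $N=\lfloor(1-\eps)w^2\rfloor$. By
\cite[Theorem 7.1 and Proposition 10.2]{ALMT}, the kernel of $\Gamma_G$ meets
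$\mathcal C$ nontrivially with probability at least $1-4e^{-c\eps^2w^2}$. The
Cauchy--Schwarz inequality then bounds the mean of the Gaussian minimum by
$2\sqrt N e^{-c\eps^2w^2/2}\le\eps w/2$. Apply Theorem~\ref{main} or
Corollary~\ref{signs} with $K=2$ and $\eps/2$.
\end{proof}

\begin{remark}
Apply (i) to the descent cone of a norm at a fixed signal, and use the width
estimates of \cite{CRPW}. For each of these ensembles,
$(1+\eps)(2k\log(n/k)+\frac54k)+C(\eps)\log(2n)$ measurements recover a given
$k$-sparse vector by $\ell_1$ minimization. Likewise
$(1+\eps)\,3r(2d-r)+C(\eps)\log(2d)$ measurements recover a given $d\times d$
matrix of rank $r$ by nuclear norm minimization. Part (ii) says that stability
is lost below the Gaussian threshold. We do not claim that the kernel then meets
the cone exactly.
\end{remark}

\end{document}
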